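\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Approximation of Functions over Rough Manifolds:\\ The Optimal Order of Moving Least-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Manifold Moving Least-Squares scheme of Sober, Aizenbud and Levin approximates a function over an unknown submanifold of $\RR^n$ with error $\OO(h^{m+1})$, where $h$ is the fill distance and $m$ is the polynomial degree. Their theorem requires clean samples and a manifold of class $C^{m+1}$. We show that the function can be approximated to a higher order than the manifold that carries it. If the embedding is of class $C^k$, $k>1$, and the function has smoothness $s$ with respect to the intrinsic geometry, then the scheme, with a large enough degree, has order
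\[
\min\{s,\;k+1,\;2k-1\}.
\]
No algorithm has a better order on this class. In particular, order $m+1$ needs only a $C^m$ embedding when $m\ge2$, and a $C^{1,1/2}$ embedding when $m=1$. The bound extends to noisy samples, and its constants do not depend on $n$. We also prove that the approximant is well defined and $C^\infty$ on an explicit neighborhood of the manifold, without the uniqueness and Hessian hypotheses of the earlier analysis.
\end{abstract}

\noindent\textbf{keywords:} Moving Least-Squares, Regression over manifolds, Approximation order, Isometric embedding, Optimal recovery

\section{Introduction}
High dimensional data often lie near a manifold $\MM\subset\RR^n$ of small dimension $d$, which is known only through the samples. When we predict a function $\psi:\MM\to\RR$ from such data, two kinds of regularity limit the accuracy. One is the smoothness of $\psi$ as seen from within $\MM$. The other is the smoothness with which $\MM$ sits in $\RR^n$. They can be very different: bending a curve roughly does not change a function of its arc length. Our question is how much smoothness of the embedding is needed for a given approximation order.

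In the statistical literature, local polynomial regression over unknown manifolds was studied in \cite{BL,CW}, and a model in which the predictors fill a tube around the manifold is treated in \cite{WM}. Estimation of the manifold itself is studied in \cite{AL,AS}. In particular, a $C^k$ manifold can be recovered from clean samples to order $k$ in the sampling resolution, and no better \cite{AL}.

In approximation theory, the Moving Least-Squares (MLS) method \cite{L98} was adapted to surfaces by Levin \cite{L04}, and to general submanifolds by Sober and Levin \cite{SL}. Sober, Aizenbud and Levin \cite{SAL} used this Manifold-MLS to approximate functions. Their main result \cite[Theorem 3.2]{SAL} is an error bound $\OO(h^{m+1})$ for clean samples, when both $\MM$ and $\psi$ are of class $C^{m+1}$. They also show that the approximant is $C^\infty$, assuming that the nonlinear problem which selects the local coordinates has a unique solution and an invertible Hessian \cite[Theorem 3.1]{SAL}. Later work treats first derivatives and geodesic distances \cite{SRD}, a coordinate-free MLS on algebraic manifolds \cite{HRW}, and random samples in flat domains \cite{TAS}. In all the results known to us for intrinsically smooth functions, order $s$ requires an embedding of class at least $C^s$.

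Our main result is that this requirement can be relaxed, by an amount that we determine exactly. For a $C^k$ embedding put
\begin{equation}\label{eq:kstar}
\gamma=\min\{k-1,1\},\qquad k^*=k+\gamma=\min\{k+1,\,2k-1\}.
\end{equation}
Theorem \ref{thm:order} shows that the Manifold-MLS has order $s$ for every $1<s\le k^*$, if $\psi$ has intrinsic smoothness $s$. Intrinsic smoothness may be expressed through the induced metric or through the Laplace--Beltrami operator, and the second form places no further condition on $\MM$. For instance, on every closed $C^{1,1}$ manifold the cubic scheme approximates Laplace eigenfunctions with error $\OO(h^3)$. Theorem \ref{thm:lower} shows that, for $n\ge2d$, no algorithm has order greater than $k^*$, even if the metric is flat and $\psi$ is a sine wave. The error bound covers noise in both the locations and the values.

We also remove the two hypotheses of the smoothness theorem. Theorem \ref{thm:smooth} proves that the local coordinates are unique and smooth on an explicit neighborhood of $\MM$, even when $\MM$ has zero reach. For reach $\tau>0$, bandwidth $\ell$ and noise level $\sigma_\MM$, its width has order $\min\{\tau,\ell^2/\sigma_\MM\}$, which is optimal. Amenta and Kil \cite{AK2} observed that the domain of the MLS projection can be narrow. A different construction of a smooth manifold from almost flat data, with a reach bound of the same form, is given in \cite{FIKLN}.

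The gain in order comes from a classical fact: a normal displacement changes lengths only through its product with the curvature and through the square of its slope. This fact underlies chord--arc estimates \cite{BSLT}, optimal estimation of geodesic distances \cite{ABL}, geometric error bounds for surface finite elements \cite{Dem}, and the quadratic estimate for $C^{1,\alpha}$ isometric embeddings \cite{CDS}. That a metric may be smoother than it appears in a given chart is familiar from \cite{DK}. What we add is that the MLS exploits this hidden regularity without estimating the metric, and that it does so optimally.

Section \ref{sec:prelim} describes the scheme. Section \ref{sec:main} proves its smoothness and its approximation order. Section \ref{sec:examples} gives examples, including the lower bounds.

\section{Preliminaries -- the Manifold-MLS on H\"older manifolds}\label{sec:prelim}
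\subsection{Manifolds of H\"older Class}
For real $t>0$ we write $C^t$ for the H\"older class $C^{j,t-j}$ with $j=\lceil t\rceil-1$. Thus $C^2$ means $C^{1,1}$, which is slightly larger than the usual class. The Taylor polynomial at $0$ of $f\in C^t$ is the one of degree $j$, and is denoted by $\bar f$. It satisfies $f-\bar f=\OO(|x|^t)$ and, if $t>1$, $Df-D\bar f=\OO(|x|^{t-1})$.

Vectors are measured in the Euclidean norm $|\cdot|$, and $B_R(x)$ is an open ball, with $B_R=B_R(0)$. The orthogonal projection onto a linear or affine subspace $H$ is $P_H$, and $\GG H$ is the linear space parallel to $H$. A \emph{plane} is a $d$-dimensional affine subspace. The polynomials of total degree at most $m\ge1$ on a $d$-dimensional space form $\Pi_m^d$.

Let $\MM\subset\RR^n$ be a compact $d$-dimensional $C^k$ submanifold without boundary, $k>1$. Denote its tangent spaces by $T_p$, and put $P_p=P_{T_p}$. By compactness there is $A\ge1$ such that, for every $p\in\MM$, the set $\MM\cap B_{1/A}(p)$ is contained in a graph
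\begin{equation}\label{eq:graph}
\{p+x+\varphi_p(x):x\in T_p,\ |x|<1/A\}\subset\MM,\qquad \norm{\varphi_p}_{C^k}\le A,
\end{equation}
where $\varphi_p$ takes values in $T_p^\perp$, $\varphi_p(0)=0$ and $D\varphi_p(0)=0$. Consequently there is $\tau>0$ such that for all $p,p'\in\MM$
\begin{equation}\label{eq:flat}
\norm{P_p-P_{p'}}\le\Big(\frac{|p-p'|}{\tau}\Big)^{\gamma},\qquad
|(I-P_p)(p'-p)|\le\frac{|p-p'|}{2}\Big(\frac{|p-p'|}{\tau}\Big)^{\gamma}.
\end{equation}
When $\gamma=1$ one may take for $\tau$ the reach of $\MM$ \cite{Fed,BLW}.

\begin{Lemma}\label{lem:lift}
Let $p\in\MM$, let $E$ be a $d$-dimensional linear space with $\norm{P_E-P_p}\le1/10$, and put $\tau_0=10^{-1/\gamma}\tau$. For each $x\in E$ with $|x|<\tau_0/2$ there is $y\in\MM$ with $P_E(y-p)=x$ and $|y-p|\le1.1|x|$.
\end{Lemma}
\begin{proof}
For $y\in\MM\cap B_{\tau_0}(p)$, \eqref{eq:flat} gives $\norm{P_y-P_E}\le1/5$ and $|(I-P_E)(y-p)|\le0.15|y-p|$. By the first bound, $y\mapsto P_E(y-p)$ is an open map on this set. By the second, $|y-p|\le1.1|P_E(y-p)|$. The image therefore meets $B_{\tau_0/2}\subset E$ in a nonempty set that is both open and relatively closed.
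\end{proof}

\subsection{The Manifold-MLS Approximant}
\subsubsection*{Sampling Assumptions}
\begin{enumerate}
\item Every point of $\MM$ is within distance $h$ of one of the points $\tilde r_1,\dots,\tilde r_N\in\MM$. For $t\ge1$, a closed ball of radius $th$ contains at most $\rho t^d$ of them.
\item We observe $r_i=\tilde r_i+n_i$, where $|n_i|\le\sigma_\MM$. The tangential parts of the noise satisfy $|P_{\tilde r_i}n_i|\le\sigma_T$. One may always take $\sigma_T=\sigma_\MM$.
\item We observe values $\psi_i$ with $|\psi_i-\psi(\tilde r_i)|\le\sigma_\psi$.
\end{enumerate}

Fix $\kappa>1$ and a nonnegative $\vartheta\in C^\infty(\RR)$ with $\vartheta\ge1$ on $[0,1]$ and $\vartheta=0$ on $[\kappa^2,\infty)$. The weight of bandwidth $\ell$ is $\theta(t)=\vartheta(t^2/\ell^2)$. The flatness of the data at this scale is measured by
\[
\eps=(\ell/\tau)^\gamma+\sigma_\MM/\ell .
\]

\subsubsection*{Step 1 -- The Local Coordinates}
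For a point $q$ and a plane $H$ let
\[
J(q,H)=\sum_{i=1}^N\dist(r_i,H)^2\,\theta(|r_i-q|).
\]
A plane $H$ is \emph{admissible} for $r\in\RR^n$ if $q=P_Hr$ satisfies $|r-q|<\tau/2$ and $B_{\ell/4}(q)$ contains some $r_i$. An admissible plane $H$ is called
\begin{itemize}
\item \emph{minimizing}, if it minimizes $H'\mapsto J(P_{H'}r,H')$ over all admissible planes;
\item \emph{self-consistent}, if it minimizes $H'\mapsto J(P_Hr,H')$ over all planes.
\end{itemize}
The first is the choice made in \cite{SL,SAL}. The second freezes the weights, as their iterative implementation does in each step; compare also \cite{L04,AK1}. We treat both, write $H(r)$ for the chosen plane, and set $q(r)=P_{H(r)}r$.

\begin{remark}
In \cite{SAL} the ball that must contain a sample has radius $h+\sigma_\MM$. We use the larger radius $\ell/4$, since otherwise, for clean data, even the tangent plane is inadmissible at a point of $\MM$ farthest from the samples. This only adds competitors. Whenever our minimizing plane obeys the tighter constraint, it is also the unique solution of the original problem.
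\end{remark}

\subsubsection*{Step 2 -- The Polynomial Fit}
With $x_i=P_{\GG H(r)}(r_i-q(r))$, the approximant is
\begin{equation}\label{eq:fit}
\widetilde\psi(r)=Q_r(0),\qquad Q_r=\argmin_{Q\in\Pi_m^d}\sum_{i=1}^N(Q(x_i)-\psi_i)^2\,\theta(|r_i-q(r)|).
\end{equation}

\section{Smoothness and Order of the Function Approximation}\label{sec:main}
Throughout this section the Sampling Assumptions hold, together with
\begin{equation}\label{eq:small}
h\le c_0\ell,\qquad \eps\le c_0 ,
\end{equation}
where $c_0>0$ is small and depends only on $d,m,\gamma,\rho,\vartheta$. We work on the neighborhood
\[
U=\{r\in\RR^n:\dist(r,\MM)<c_0\ell/\eps\},
\]
which contains all the samples. The setting of \cite{SAL} is the one in which $\ell$ is a fixed multiple of $h$.

\subsection{Smoothness of The Approximant}
In this subsection $C$ denotes constants that depend only on $d,m,\gamma,\rho,\vartheta$. We decrease $c_0$ finitely many times, and no $C$ depends on it. In the two lemmas and in the proof of the theorem we rescale so that $\ell=1$. Then $\tau^{-\gamma}\le\eps$ and $\sigma_\MM\le\eps$. The first lemma is a standard norming estimate (compare \cite{HRW}).

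\begin{Lemma}\label{lem:norming}
Let $p\in\MM$, let $E$ be as in Lemma \ref{lem:lift}, and let $I_p=\{i:|r_i-p|\le1/2\}$. Every $f\in\Pi_m^d$ on $E$ satisfies
\[
\max_{|x|\le1/4}f(x)^2\le Ch^d\sum_{i\in I_p}f\big(P_E(r_i-p)\big)^2 .
\]
\end{Lemma}
\begin{proof}
Suppose the maximum equals $1$ and is attained at $x^*$. By equivalence of norms on $\Pi_m^d$, there is $\delta=\delta(d,m)\le1/20$ such that $|f|\ge1/2$ on $B_{3\delta}(x^*)$. Take $c_0\le\delta$. By Lemma \ref{lem:lift}, each $x\in B_\delta(x^*)$ lifts to some $y\in\MM$ with $|y-p|\le0.33$. Choose $i$ with $|\tilde r_i-y|\le h$. Then $i\in I_p$ and $P_E(r_i-p)\in B_{3\delta}(x^*)$. For the indices so chosen, the closed balls of radius $h$ about $P_E(\tilde r_i-p)$ cover $B_\delta(x^*)$. Hence there are at least $(\delta/h)^d$ such indices, and each contributes at least $1/4$ to the sum.
\end{proof}

Applying the lemma to each component of a vector-valued affine map on $T_p$, we get
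\begin{equation}\label{eq:affine}
|\beta|^2+\norm{\alpha}_{HS}^2\le Ch^d\sum_{i\in I_p}|\beta+\alpha P_p(r_i-p)|^2 ,
\end{equation}
where $\norm{\cdot}_{HS}$ is the Hilbert--Schmidt norm.

\begin{Lemma}\label{lem:local}
There is a constant $C_1$ with the following property. If $p\in\MM$ and $|q-p|\le1/2$, then $h^dJ(q,p+T_p)\le C_1\eps^2$. Moreover, every plane $H$ with $h^dJ(q,H)\le C_1\eps^2$ satisfies
\[
\dist(p,H)+\norm{P_{\GG H}-P_p}\le C\eps .
\]
\end{Lemma}
\begin{proof}
Only samples with $|r_i-p|\le\kappa+1$ carry weight. There are at most $Ch^{-d}$ of them, and by \eqref{eq:flat} each is within $C\eps$ of $p+T_p$. This proves the first claim.

For the second, let $f(x)=p+x-P_H(p+x)$ on $T_p$. For $i\in I_p$ the weight is at least $1$, and $|f(P_p(r_i-p))|\le\dist(r_i,H)+C\eps$. By \eqref{eq:affine}, both $|f(0)|=\dist(p,H)$ and $\norm{Df}=\norm{(I-P_{\GG H})P_p}$ are at most $C\eps$. The last norm equals $\norm{P_{\GG H}-P_p}$, as the two spaces have the same dimension.
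\end{proof}

\begin{Theorem}[Unconditional smoothness]\label{thm:smooth}
Let the Sampling Assumptions and \eqref{eq:small} hold.
\begin{enumerate}
\item Each $r\in U$ has exactly one minimizing plane and exactly one self-consistent plane. Each of them is a $C^\infty$ function of $r$. For every point $p\in\MM$ nearest to $r$,
\begin{equation}\label{eq:frame}
|q(r)-p|\le\ell/8,\qquad\norm{P_{\GG H(r)}-P_p}\le C\eps .
\end{equation}
\item For either choice, \eqref{eq:fit} has a unique solution, and $\widetilde\psi(r)=\sum_ia_i(r)\psi_i$ with $a_i\in C^\infty(U)$ and
\begin{equation}\label{eq:stable}
\sum_i|a_i(r)|\le C,\qquad\sum_ia_i(r)^2\le C(h/\ell)^d .
\end{equation}
\item For the self-consistent choice, if $r,r'\in U$, $r'-q(r)\perp H(r)$ and $|r'-q(r)|<\tau/2$, then $\widetilde\psi(r')=\widetilde\psi(r)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
We first confine all candidates to a small set of planes. On that set the cost turns out to be a small perturbation of a positive definite quadratic. Fix $r\in U$ and a nearest point $p$, and let $t=|r-p|$. Then $r-p\perp T_p$, $\eps t<c_0$, $t\le c_0\tau$ and $\tau\ge1/c_0$.

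\medskip\noindent\emph{Localization.}
Let $H$ be admissible, $q=P_Hr$, and suppose that
\begin{equation}\label{eq:cheap}
h^dJ(q,H)\le C_1\eps^2 .
\end{equation}
Let $p'\in\MM$ be nearest to $q$. Admissibility gives $|q-p'|\le1/4+\eps\le1/3$. By Lemma \ref{lem:local}, every minimizing plane satisfies \eqref{eq:cheap}, since $p+T_p$ is admissible. So does every self-consistent plane, by comparison with $p'+T_{p'}$.

Lemma \ref{lem:local} at $p'$ gives $\norm{P_{\GG H}-P_{p'}}\le C\eps$. Since $q-p'\perp T_{p'}$ and $r-q\perp H$, we have $|P_{p'}(r-p')|\le C\eps|r-q|$. Put $v=|p-p'|$. Then $v\le t+\tau/2+1/3\le\tau$, $|r-p'|\le t+v$ and $|r-q|\le t+v+1$. Using \eqref{eq:flat} at $p'$ and at $p$,
\[
v^2=\langle r-p',p-p'\rangle-\langle r-p,p-p'\rangle
\le C\eps(t+v+1)v+(2t+v)\,\frac v2\Big(\frac v\tau\Big)^\gamma .
\]
As $(v/\tau)^\gamma\le\min\{1,\eps(1+v)\}$, this gives $v\le Cc_0(1+v)+v/2$. Hence $v\le1/6$ for small $c_0$, so $|q-p|\le1/2$ and Lemma \ref{lem:local} applies at $p$.

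For $\xi=(\alpha,\beta)$, with $\alpha:T_p\to T_p^\perp$ linear and $\beta\in T_p^\perp$, define
\[
H_\xi=\{p+x+\eps(\beta+\alpha x):x\in T_p\},\qquad|\xi|^2=\norm{\alpha}_{HS}^2+|\beta|^2 .
\]
There is a constant $C_2$ such that every plane obeying the conclusion of Lemma \ref{lem:local} at $p$ is $H_\xi$ with $|\xi|\le C_2$. This includes all admissible planes that satisfy \eqref{eq:cheap}. Let $D=\{|\xi|\le C_2+1\}$.

\medskip\noindent\emph{Convexity.}
Put $\zeta=\eps(r-p)$, so that $|\zeta|<c_0$. The projection of $r$ onto $H_\xi$ is
\[
q_\xi=p+u+\eps(\beta+\alpha u),\qquad u=u(\xi)=(I+\eps^2\alpha^T\alpha)^{-1}\alpha^T(\zeta-\eps^2\beta).
\]
For $\xi\in D$ we get $|q_\xi-p|\le Cc_0\le1/8$, and so $H_\xi$ is admissible.

Write the samples with $|r_i-p|\le\kappa+1$ as $r_i=p+z_i+\eps y_i$, where $z_i\in T_p$ and $y_i\in T_p^\perp$. There are at most $Ch^{-d}$ of them, and $|z_i|,|y_i|\le C$. On $D\times D$ define $\Phi(\xi,\xi')=\eps^{-2}h^dJ(q_{\xi'},H_\xi)$. With $e_i=y_i-\beta-\alpha z_i$ and $u'=u(\xi')$,
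\[
\Phi(\xi,\xi')=h^d\sum_i\big\langle e_i,(I+\eps^2\alpha\alpha^T)^{-1}e_i\big\rangle\,
\vartheta\big(|z_i-u'|^2+\eps^2|y_i-\beta'-\alpha'u'|^2\big).
\]
Hold $z_i,y_i$ fixed and regard $\eps\in[0,1]$ and $|\zeta|\le1$ as free parameters. Each summand is built from $\vartheta$, bilinear products of norm at most one, and inverses of symmetric operators that are at least $I$. Its derivatives in $(\xi,\xi',\eps,\zeta)$ up to order three are therefore bounded by $C$, whatever the value of $n$. Comparison with $\eps=0$, $\zeta=0$ shows that the second derivatives of $\Phi$ differ by at most $Cc_0$ from those of
\[
\Phi_0(\xi)=h^d\sum_i|y_i-\beta-\alpha z_i|^2\,\vartheta(|z_i|^2).
\]
By \eqref{eq:affine}, the Hessian of $\Phi_0$ is at least $2\lambda I$ with $\lambda\ge1/C$. For small $c_0$, both $\xi\mapsto\Phi(\xi,\xi)$ and $\xi\mapsto\Phi(\xi,\xi')$ thus have Hessian at least $\lambda I$ on $D$. The mixed derivative $\nabla_{\xi'}\nabla_\xi\Phi$ has norm at most $\lambda/2$.

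\medskip\noindent\emph{Existence and uniqueness.}
The function $\Phi(\xi,\xi)$ has a unique minimizer on $D$, with value at most $\Phi(0,0)\le C_1$. By the localization, it lies in the interior of $D$, and every admissible plane not represented in $D$ costs more. It is therefore the unique minimizing plane.

For $\xi'\in D$, the function $J(q_{\xi'},\cdot)$ attains its minimum over all planes, at a weighted principal component plane. By Lemma \ref{lem:local}, every minimizer is $H_\xi$ with $|\xi|\le C_2$. By convexity this $\xi=\mathcal T(\xi')$ is unique, and it solves $\nabla_\xi\Phi(\xi,\xi')=0$. The bounds on the second derivatives give $\lambda|\mathcal T(\xi')-\mathcal T(\xi'')|\le(\lambda/2)|\xi'-\xi''|$. So $\mathcal T$ has exactly one fixed point in $D$, which is the unique self-consistent plane. In both cases \eqref{eq:frame} follows from $\xi\in D$.

\medskip\noindent\emph{Smoothness of the plane.}
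Let $r'\to r$. By \eqref{eq:frame}, the planes $H(r')$ stay in a compact set. For any limit $H$, the point $P_Hr$ is within $1/8$ of a point of $\MM$ nearest to $r$, so $H$ is admissible for $r$. Admissibility is an open condition and $J$ is continuous, so $H$ is minimizing, respectively self-consistent. Uniqueness gives $H(r')\to H(r)$.

In the coordinates $\xi$ attached to $p$, the plane $H(r')$ therefore solves $\nabla[\Phi(\xi,\xi)]=0$, respectively $(\nabla_\xi\Phi)(\xi,\xi)=0$, with $r'$ in place of $r$ in the definition of $q_\xi$ as a projection. These equations are $C^\infty$ in $(r',\xi)$, and their Jacobians in $\xi$ are invertible at $r'=r$ by the bounds above. The implicit function theorem completes the proof of statement 1.

\medskip\noindent\emph{The polynomial fit.}
Let $E=\GG H(r)$, $\theta_i=\theta(|r_i-q(r)|)$ and $x_*=P_E(q(r)-p)$. Then $|x_*|\le1/8$, $x_i=P_E(r_i-p)-x_*$, and $\theta_i\ge1$ on $I_p$. Lemma \ref{lem:norming}, applied to $Q(\cdot-x_*)$, shows that the form $\sum_i\theta_iQ(x_i)^2$ is positive definite on $\Pi_m^d$ and that $Q(0)^2\le Ch^d\sum_i\theta_iQ(x_i)^2$. In a locally smooth basis of $E$, the normal equations of \eqref{eq:fit} are thus invertible with $C^\infty$ coefficients. A least-squares fit does not increase the weighted norm, so for arbitrary data $b_i$
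\[
\Big(\sum_ia_ib_i\Big)^2\le Ch^d\sum_i\theta_ib_i^2 .
\]
The choices $b_i=\operatorname{sign}a_i$ and $b_i=a_i$ give \eqref{eq:stable}.

Finally, in statement 3 the plane $H(r)$ is admissible and self-consistent for $r'$, with the same origin. By uniqueness it equals $H(r')$.
\end{proof}

\begin{remark}
Statement 3 corresponds to the second assertion of \cite[Theorem 3.1]{SAL}. We do not claim it for the minimizing plane, because moving $r$ along a normal changes the origins, and hence the costs, of the competing planes. See \cite{AK1} for related observations on MLS surfaces. The error bound below holds for both choices.
\end{remark}

\subsection{Approximation Order}
The graph charts \eqref{eq:graph} cannot express more than $k$ derivatives of $\psi$. We use either of two intrinsic conditions instead.

\begin{definition}[Intrinsic smoothness $s>1$]\label{def:smooth}\hfill
\begin{enumerate}
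\item[(S1)] For every $p\in\MM$ there is a map $\iota:B_{1/A}\subset\RR^d\to\MM$ such that $\iota(0)=p$, $D\iota(0)$ is an isometry, $\MM\cap B_R(p)\subset\iota(B_{2R})$ for $R\le1/(2A)$, and
\[
\norm{\iota-p}_{C^k}\le A,\qquad\norm{D\iota^TD\iota}_{C^{s-1}}\le A,\qquad\norm{\psi\circ\iota}_{C^s}\le A .
\]
\item[(S2)] The function $\psi$ is $A$-Lipschitz, and $\Delta_\MM\psi=f$ weakly with $|f|\le A$. If $s>2$, then in addition $f$ has $C^{s-2}$ norm at most $A$ in each chart \eqref{eq:graph}.
\end{enumerate}
\end{definition}

The hypotheses of \cite[Theorem 3.2]{SAL} imply (S1) with $k=s=m+1$, in the graph charts. Condition (S1) also holds, in normal coordinates, whenever $\MM$ is a $C^k$ isometric image of a closed smooth Riemannian manifold on which $\psi$ is $C^s$. For a curve it suffices that $\psi$ be $C^s$ in arc length. Condition (S2) asks nothing of $\MM$ beyond \eqref{eq:graph}. By Schauder theory, eigenfunctions of $\Delta_\MM$ lie in $C^{k'}$ for all $k'<k$, so they satisfy (S2) with $s=k^*$.

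From now on, constants and $\OO(\cdot)$ terms may depend on $d,m,k,s,\rho,\vartheta,A,\tau$, and on nothing else.

\begin{Theorem}[Approximation order]\label{thm:order}
Let $\MM$ be of class $C^k$, $k>1$, and let $1<s\le\min\{k+1,2k-1\}$. Assume either (S1) and $s\le m+1$, or (S2) and $s<m+1$. Let the Sampling Assumptions and \eqref{eq:small} hold. There are constants $C,\ell_0>0$ such that, if $\ell\le\ell_0$, then for every $r\in U$ and every $p\in\MM$ nearest to $r$,
\begin{equation}\label{eq:main}
|\widetilde\psi(r)-\psi(p)|\le C\Big(\ell^s+\sigma_\psi+\sigma_T+\eps\big(\sigma_\MM+|r-p|\big)\Big).
\end{equation}
In particular, for clean samples, $\ell=h/c_0$ and $h$ small enough,
\[
\max_{r\in\MM}|\widetilde\psi(r)-\psi(r)|\le Ch^s .
\]
\end{Theorem}

\begin{proof}
The heart of the proof is the following claim.

\smallskip
\emph{For every $p\in\MM$ and every $R$ below a fixed constant, there is a smooth function $G$ on $B_{4R}\subset T_p$ such that}
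\begin{equation}\label{eq:claim}
\begin{gathered}
|\psi(y)-G(P_p(y-p))|\le CR^s\quad\text{for }y\in\MM\cap B_R(p),\\
|DG|\le C,\qquad|D^jG|\le CR^{s-m-1}\quad\text{for }1\le j\le m+1 .
\end{gathered}
\end{equation}
In other words, near the point of tangency the tangent chart sees $s$ derivatives of $\psi$, although it may see only $k$ elsewhere. We proceed in four parts:
\begin{enumerate}
\item We prove \eqref{eq:claim} under (S1), by expanding the lengths of chords.
\item We prove \eqref{eq:claim} under (S2), by comparison with a smooth elliptic equation.
\item We pass from $T_p$ to a tilted plane, and from $G$ to a polynomial.
\item We apply the stability of the fit.
\end{enumerate}
We take $R\le1$ throughout, and recall that $1+\gamma\le k$ and $s\le k+\gamma$.

\medskip\noindent\emph{Part 1.}
Let $g=D\iota^TD\iota$. For $u,u'\in B_{2R}$ put $u_t=u'+t(u-u')$ and $w(t)=D\iota(u_t)(u-u')$. Since $\iota(u)-\iota(u')=\int_0^1w(t)\,dt$, we have the identity
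\begin{equation}\label{eq:chord}
|\iota(u)-\iota(u')|^2=\int_0^1\langle g(u_t)(u-u'),u-u'\rangle\,dt-\frac12\int_0^1\!\!\int_0^1|w(t)-w(t')|^2\,dt\,dt'.
\end{equation}
In the first integral, replace $g\in C^{s-1}$ by its Taylor polynomial. The error is $\OO(R^{s+1})$. In the second, replace $\iota\in C^k$ by its Taylor polynomial $\bar\iota$. This changes $w$ by $\OO(R^k)$. Because $|w(t)-w(t')|=\OO(R^{1+\gamma})$, it changes the integral by only $\OO(R^{k+1+\gamma})=\OO(R^{s+1})$. Hence
\[
|\iota(u)-\iota(u')|^2=S(u,u')+\OO(R^{s+1}),
\]
where $S$ is a polynomial with bounded degree and coefficients, $S(u,u')=S(u',u)$, and $S(u,u')-|u-u'|^2$ has only terms of degree at least three.

Let $e_1,\dots,e_d$ be the standard basis of $\RR^d$, and let $b_j=(\iota(Re_j)-p)/R$. By polarization,
\[
\langle\iota(u)-p,b_j\rangle=Y_j(u)+\OO(R^s),\qquad
Y_j(u)=\frac{S(u,0)+S(Re_j,0)-S(u,Re_j)}{2R}.
\]
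The numerator is a polynomial in $(u,R)$. It vanishes for $R=0$ and for $u=0$, and its quadratic part is $2Ru_j$. So $Y=(Y_j)$ has coefficients bounded uniformly in $R$, with $Y(0)=0$ and $DY(0)=I+\OO(R)$.

The vectors $t_j=\partial_j\iota(0)$ form an orthonormal basis of $T_p$, which we use to identify $T_p$ with $\RR^d$. We have $|t_j-b_j|=\OO(R^\gamma)$, and $|\iota-\bar\iota|=\OO(R^k)$ on $B_{2R}$. Therefore
\[
P_p(\iota(u)-p)=X(u)+\OO(R^s),\qquad X_j(u)=Y_j(u)+\langle\bar\iota(u)-p,\,t_j-b_j\rangle .
\]
The polynomial map $X$ has bounded coefficients, $X(0)=0$ and $DX(0)=I+\OO(R^\gamma)$. For small $R$ it has a local inverse on a ball of fixed radius, with bounded derivatives of each fixed order.

Every $y\in\MM\cap B_R(p)$ is $\iota(u)$ for some $u\in B_{2R}$, and then $u=X^{-1}(P_p(y-p))+\OO(R^s)$. Let $\Psi$ be the Taylor polynomial of $\psi\circ\iota$, so that $\psi(y)=\Psi(u)+\OO(R^s)$. The function $G=\Psi\circ X^{-1}$ satisfies the first line of \eqref{eq:claim}. Its derivatives up to order $m+1$ are bounded, which gives the second line because $s\le m+1$.

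\medskip\noindent\emph{Part 2.}
We use the dyadic comparison method of Schauder theory, in the form given by Wang \cite{Wang}. Let $\varphi=\varphi_p$ and $u(x)=\psi(p+x+\varphi(x))$. In this chart $u$ is Lipschitz and solves
\[
\dv(K\nabla u)=F,\qquad K=\sqrt{\det g}\;g^{-1},\quad F=\sqrt{\det g}\;f,\quad g=I+D\varphi^TD\varphi .
\]
Define $K_0$ in the same way from the Taylor polynomial $\bar\varphi$. It is uniformly elliptic, with bounded derivatives of each fixed order. Both $D\varphi$ and $D\bar\varphi$ are $\OO(|x|^\gamma)$, and they differ by $\OO(|x|^{k-1})$. Since $g$ is quadratic in $D\varphi$,
\begin{equation}\label{eq:coef}
\norm{K(x)-K_0(x)}\le C|x|^{k-1+\gamma}\le C|x|^{s-1}.
\end{equation}
If $s>2$, then $F\in C^{s-2}$ because $s-2\le k-1$, and we let $F_0$ be its Taylor polynomial. If $s\le2$ we let $F_0=0$. In both cases $|F-F_0|\le CR_\nu^{s-2}$ on $B_{R_\nu}$, where $R_\nu=2^{-\nu}/(2A)$ for $\nu\ge0$.

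We need two standard facts about $L=\dv(K_0\nabla\,\cdot\,)$. They follow by scaling from \cite[Theorem 8.16]{GT} and from interior regularity \cite[Section 8.3]{GT}, and by direct integration if $d=1$.
\begin{enumerate}
\item[(a)] If $z\in H_0^1(B_t)$ and $Lz=\dv V+W$, then $\sup|z|\le C(t\norm{V}_\infty+t^2\norm{W}_\infty)$.
\item[(b)] If $Lz=0$ in $B_t$, then $|D^jz|\le C_jt^{-j}\sup|z|$ on $B_{t/2}$. If instead $Lz=F_0$ in $B_{R_0}$, then $|D^jz|\le C_j(1+\sup|z|)$ on $B_{R_0/2}$.
\end{enumerate}
Let $v_\nu$ solve $Lv_\nu=F_0$ in $B_{R_\nu}$ with $v_\nu=u$ on the boundary. Then
\[
L(u-v_\nu)=\dv\big((K_0-K)\nabla u\big)+F-F_0 ,
\]
so (a) and \eqref{eq:coef} give $|u-v_\nu|\le CR_\nu^s$ on $B_{R_\nu}$. For $\nu\ge1$ the difference $v_\nu-v_{\nu-1}$ solves the homogeneous equation in $B_{R_\nu}$ and is $\OO(R_\nu^s)$ there. Apply (b) to these differences and to $v_0-u(0)$, and sum. On $B_{R_\nu/2}$ we get
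\[
|D^jv_\nu|\le C\sum_{\mu=0}^{\nu}R_\mu^{s-j},\qquad1\le j\le m+1 .
\]
For $j=1$ the sum is bounded, since $s>1$. For all these $j$ it is at most $\sum_{\mu\le\nu}R_\mu^{s-m-1}\le CR_\nu^{s-m-1}$, since $s<m+1$. Thus $G=v_\nu$, with $8R\le R_\nu<16R$, satisfies \eqref{eq:claim}.

\medskip\noindent\emph{Part 3.}
Let $E$ be a $d$-dimensional linear space with $\omega=\norm{P_E-P_p}\le1/10$. Define $Z:T_p\to E$ by $Z(x)=P_E(x+\bar\varphi_p(x))$. This polynomial map has bounded coefficients, $Z(0)=0$ and $\norm{DZ(0)^{-1}}\le1.1$. On a ball of fixed radius it has a $2$-Lipschitz local inverse with bounded derivatives of each fixed order.

Let $y\in\MM\cap B_R(p)$ and $x=P_p(y-p)$. The remainder $\varphi_p-\bar\varphi_p$ takes values in $T_p^\perp$, so
\[
|P_E(y-p)-Z(x)|=|(P_E-P_p)(\varphi_p(x)-\bar\varphi_p(x))|\le C\omega R^k .
\]
By \eqref{eq:claim}, $\psi(y)=(G\circ Z^{-1})(P_E(y-p))+\OO(R^s+\omega R^k)$. On $B_{2R}$ the function $G\circ Z^{-1}$ has bounded gradient, and by the chain rule its derivatives of order $m+1$ are $\OO(R^{s-m-1})$. Let $Q$ be its Taylor polynomial of degree $m$ at $0$. On $B_{2R}$ the two functions differ by $\OO(R^s)$, and their gradients by $\OO(R^{s-1})$. Therefore $|DQ|\le C$ on $B_{2R}$, and
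\begin{equation}\label{eq:poly}
|\psi(y)-Q(P_E(y-p))|\le C(R^s+\omega R^k)\qquad\text{for }y\in\MM\cap B_R(p).
\end{equation}

\medskip\noindent\emph{Part 4.}
Take $E=\GG H(r)$ and $R=(\kappa+1)\ell$. By \eqref{eq:frame} we have $\omega\le C\eps$, and so
\[
\omega R^k\le C(\ell^{k+\gamma}+\sigma_\MM\ell^{k-1})\le C(\ell^s+\eps\sigma_\MM).
\]
For each sample of positive weight, both $r_i$ and $\tilde r_i$ lie in $B_R(p)$. By \eqref{eq:flat} and \eqref{eq:frame},
\[
|P_En_i|\le\sigma_T+\norm{P_E-P_{\tilde r_i}}\,\sigma_\MM\le\sigma_T+C\eps\sigma_\MM .
\]
Put $\eta=\ell^s+\sigma_\psi+\sigma_T+\eps\sigma_\MM$. From \eqref{eq:poly} and $|DQ|\le C$ we get $|\psi_i-Q(P_E(r_i-p))|\le C\eta$ for these samples.

Now $P_E(r_i-p)=x_i+x_*$, where $x_*=P_E(q(r)-p)=P_E(r-p)$. The fit \eqref{eq:fit} reproduces the polynomial $Q(\cdot+x_*)$, so \eqref{eq:stable} gives $|\widetilde\psi(r)-Q(x_*)|\le C\eta$. We have $|x_*|\le\ell/8$, and also $|x_*|\le C\eps|r-p|$ because $r-p\perp T_p$. Hence $|Q(x_*)-Q(0)|\le C\eps|r-p|$. Finally, $|Q(0)-\psi(p)|\le C\eta$ by \eqref{eq:poly}. Adding the three bounds proves \eqref{eq:main}.
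\end{proof}

\begin{remark}
Noise normal to $\MM$ enters \eqref{eq:main} only through the small factor $\eps$. For example, let $k=2$, $s=3$, $\sigma_T=\sigma_\psi=0$ and $\ell=\max\{h/c_0,\sqrt{\sigma_\MM}\}$. For small $h$ and $\sigma_\MM$ the error on $\MM$ is $\OO(h^3+\sigma_\MM^{3/2})$, even if the noise exceeds the fill distance. We make no optimality claim for the noise terms.
\end{remark}

\begin{remark}
Suppose the locations are clean and the values carry independent centered errors of variance at most $\sigma^2$. By \eqref{eq:main} and \eqref{eq:stable}, the mean squared error at each $r\in\MM$ is at most $C(\ell^{2s}+\sigma^2(h/\ell)^d)$. Since $N\asymp h^{-d}$ for a fixed $\MM$, the choice $\ell=N^{-1/(2s+d)}$ gives the classical regression rate $N^{-2s/(2s+d)}$ in the whole range $1<s\le k^*$.
\end{remark}

\section{Examples}\label{sec:examples}
\subsection{A Function over a Rough Curve}
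Theorem \ref{thm:order} cannot be obtained by extending $\psi$ smoothly to $\RR^n$. Take a closed convex plane curve whose radius of curvature is a $\pi$-periodic function of the tangent angle, bounded away from zero, of bounded variation, and with a dense set of jumps. Let $u$ be arc length, $\Lambda$ the total length, and $\psi=\sin(2\pi u/\Lambda)$. Then (S1) holds with $k=2$ and $s=3$, so the quadratic scheme has error $\OO(h^3)$.

Yet $\psi$ has no twice continuously differentiable extension $F$. Let $\mathbf t,\mathbf n,\varkappa$ be the unit tangent, the unit normal and the curvature. Such an $F$ would satisfy $\psi''=D^2F(\mathbf t,\mathbf t)+\varkappa\,\partial_{\mathbf n}F$ almost everywhere on the curve. This forces $\partial_{\mathbf n}F=0$ at every jump of $\varkappa$, and hence everywhere. Then $\psi'\mathbf t=\nabla F$ would be continuously differentiable in $u$, which fails at every jump where $\psi'\ne0$.

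\subsection{Optimality of The Approximation Order}
\begin{Theorem}[Lower bound]\label{thm:lower}
Let $k>1$, $s>1$ and $n\ge2d$. There are constants $A,\tau,\rho,c>0$ such that the following holds for arbitrarily small $h$. There are two pairs $(\MM_\pm,\psi_\pm)$ that satisfy \eqref{eq:graph}, \eqref{eq:flat} and (S1), and produce the same clean data $\{(r_i,\psi_i)\}$ under the Sampling Assumptions, and there is a point $r\in\MM_+\cap\MM_-$ with
\[
|\psi_+(r)-\psi_-(r)|\ge2c\,h^{\min\{s,\,k+1,\,2k-1\}} .
\]
Hence every algorithm that receives the data and $r$ errs by at least half this amount on one of the pairs. For $s\ge k^*$, the manifolds are isometric images of one flat torus, and $\psi_\pm$ come from the same Laplace eigenfunction.
\end{Theorem}
\begin{proof}
First let $d=1$. Put $\omega=\pi/N$ for a large integer $N$, and fix a smooth nonzero $\chi\ge0$ supported in $(0,1)$. Let $\MM_\pm$ be the plane curves with polar equations
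\[
\varrho_\pm(\phi)=1+\omega^k\chi(\pm\phi/\omega),\qquad|\phi|\le\pi .
\]
Each is the unit circle with one bump, placed just after or just before the point $r=(1,0)$. Sample both at the $N$ angles that are odd multiples of $\omega$. The samples coincide, and the Sampling Assumptions hold with $h$ a fixed multiple of $\omega$ and a fixed $\rho$. Both curves have length $\Lambda=2\pi+\delta$, where
\[
\delta=\int_0^\omega\Big(\sqrt{\varrho_+^2+(\varrho_+')^2}-1\Big)d\phi
\asymp\int_0^\omega\big(\varrho_+-1+(\varrho_+')^2\big)\,d\phi
\asymp\omega^{k+1}+\omega^{2k-1}\asymp\omega^{k^*}.
\]
Parametrize each curve by arc length $u$, increasing with $\phi$, with $u=-\omega-\delta/2$ at $\phi=-\omega$. The functions $\varrho_\pm$ are bounded in $C^k$ uniformly in $N$, and $\varrho_\pm-1$ and $\varrho_\pm'$ tend to zero uniformly. So the arc length parametrizations are uniformly bounded in $C^k$, and \eqref{eq:graph}, \eqref{eq:flat} hold with fixed constants. The metric in the coordinate $u$ is constant.

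The two parametrizations agree outside $|\phi|<\omega$, and in particular at all the samples. The point $r$, however, has parameter $u=\mp\delta/2$ on $\MM_\pm$. For $s\ge k^*$ let $\psi_\pm=\sin(2\pi u/\Lambda)$. Then (S1) holds with a fixed $A$, the data coincide, and
\[
|\psi_+(r)-\psi_-(r)|=2\sin(\pi\delta/\Lambda)\asymp h^{k^*}.
\]

For $s<k^*$ the usual argument applies. Use the curve $\MM_+$ for both pairs, with $\psi_\pm=\pm\omega^s\chi(u/\omega)$. These functions are bounded in $C^s$ and vanish at the samples, and we take for $r$ a point where $|\psi_\pm|$ is largest.

For $d>1$, take the product with $d-1$ unit circles, each sampled at $N$ equally spaced points, and let $\psi_\pm$ depend only on the first factor. The products are flat tori in $\RR^{2d}$, and the product samples satisfy the Sampling Assumptions with $h\asymp\omega$.
\end{proof}

Condition (S1) for one value of $s$ implies it for all smaller values. Theorems \ref{thm:order} and \ref{thm:lower} therefore show that $\min\{s,k+1,2k-1\}$ is the optimal order under (S1) when $n\ge2d$. In particular, for $s=m+1$ the order $m+1$ of \cite{SAL} is attainable exactly when $k\ge\max\{m,3/2\}$. The lower bound does not cover $d<n<2d$, where rigidity of isometric embeddings may play a role.

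\subsection{Width of The Uniqueness Domain}
For $\gamma=1$ the width of $U$ has order $\min\{\tau,\ell^2/\sigma_\MM\}$. The first term cannot be improved, since points at distance $\tau$ from $\MM$ have no admissible plane.

For the second term, let $\MM\subset\RR^d\times\RR$ coincide with the hyperplane $\{y=0\}$ in $B_\tau(0)$, and take any clean sample set. Put $\lambda=\sigma_\MM/(3\kappa\ell)$, and move each sample $(x,0)$ with $|x|\le3\kappa\ell$ to $(x,\lambda|x_1|)$, where $x_1$ is the first coordinate of $x$. Let
\[
r=(0,z),\qquad z=2\kappa\ell(1+\lambda^2)/\lambda\le12\kappa^2\ell^2/\sigma_\MM .
\]
The projections of $r$ onto the planes $H_\pm=\{y=\pm\lambda x_1\}$ lie over $x=(\pm2\kappa\ell,0,\dots,0)$. Every sample within $\kappa\ell$ of such a projection lies on the corresponding plane, so both planes have cost zero. If $z<\tau/2$, both are admissible, and hence both are minimizing and self-consistent. Thus uniqueness fails at a distance of order $\ell^2/\sigma_\MM$ from $\MM$.

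\end{document}
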